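# Adaptive Decision-Making with Designed Constraints: A Data-Rate Theorem for Regret

Claude

*Autonomous unpublished manuscript*

**Abstract:** An agent that repeatedly chooses among $m$ options can lower its regret if it is told, before each decision, a set that contains the upcoming losses. We ask how these sets should be designed when only $K$ of them are available per iteration. We determine the minimax regret up to universal constants for all $m$, $K$, and horizons $T$. We also find its exact leading term when $m-K$ is large, with a coefficient that arises from a Stefan free-boundary problem. For $K\le m/2$ and horizons beyond $\log(m/K)$, the regret is of order $\sqrt{T\log(m/K)}$, and interval constraints suffice to attain it. Feedback is essential: if the sets are fixed in advance, the optimal regret is asymptotically $\sqrt{2(1-K/m)T\log m}$.

## 1. Introduction

With $m$ options, $T$ iterations, and losses in $[-1,1]$, multiplicative weights guarantees a regret of at most $\sqrt{2T\log m}$. Muehlebach (2023) showed how to improve on this when the agent is told a set $X_t$ that contains the next loss vector. In that work the sets are part of the problem data. In a control system they may come from a sensor with finitely many outputs, and the meaning of each output is a design decision. This article therefore asks: *if only $K$ different sets can be announced in an iteration, which sets should be used, and how small can the regret be made?*

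One set conveys nothing, whereas $m$ sets can name the best option and give zero regret. Between these extremes the answer is governed by $\alpha=K/m$, through the unique positive solution $a=a(\alpha)$ of
$$\alpha\,a\,\Phi(a)=(1-\alpha)\,\varphi(a). \tag{1}$$
Here $\Phi$ and $\varphi$ are the standard normal distribution function and density. We prove four statements.

- For all $K<m$ and $T$, the minimax regret is of order $\min\{T,\,1+a\sqrt T\}$ (Prop. 3.1).
- It is $(1+o(1))\,a\sqrt T$ whenever $m-K\to\infty$ and $1\ll a\sqrt T\ll T$ (Prop. 3.2).
- For $K\le m/2$, boxes are optimal up to a constant factor (Prop. 4.1).
- Sets that do not depend on past losses asymptotically save only the factor $\sqrt{1-\alpha}$ over multiplicative weights (Prop. 5.1).

For example, take a sensor that is one bit short of naming the best option, so that $K=m/2$. For large $m$ and $T$, the optimal regret is about $0.51\sqrt T$ with feedback and $\sqrt{T\log m}$ without it.

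*Related work:* Rakhlin et al. (2011) and Muehlebach (2023) study regret under given constraints. The closest work on designing the information concerns probes. Bhaskara et al. (2023) obtain regret $O(\log m)$ by comparing two randomly drawn options in each iteration. Russo et al. (2024) and Di Gregorio et al. (2026) limit the number of iterations in which a best-action query or a comparison is allowed. These guarantees use random queries that are hidden from the environment. We retain Muehlebach's assumption that the environment knows the constraints, and our lower bounds show that the regret then grows like $\sqrt T$ for every fixed $K<m$. We are not aware of an earlier characterization in terms of $K$. The question parallels stabilization under data-rate limits (Nair et al., 2007), where adjustable quantizers also outperform fixed ones (Brockett and Liberzon, 2000).

Several tools are borrowed. Our algorithm enforces multiple copies of the condition of Blackwell (1956), and its simplest version converts a quantile guarantee (see Chaudhuri et al., 2009) into a guarantee against the best option. The lower bounds use a vertex argument familiar from Beck and Fiala (1981), and the Borsuk–Ulam theorem as in the theory of widths (Pinkus, 1985). Heat-equation potentials for experts appear in Kobzar et al. (2020). A Stefan problem also describes the optimal rank-based control of Brownian particles in Tang and Tsai (2018).

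*Structure:* Sec. 2 defines the design problem and reduces it to linear inequalities. Sec. 3 determines the minimax regret. Sec. 4 treats intervals, Sec. 5 treats open-loop designs, and Sec. 6 concludes. The longer proofs are in the appendix.

## 2. Preliminaries

### 2.1 Problem formulation

A *cover* is a family of at most $K$ nonempty closed sets whose union is $[-1,1]^m$. Each iteration $t=0,\dots,T-1$ has four steps.

1. The agent chooses a cover.
2. The environment announces a member $X_t$ of the cover.
3. The agent chooses $p_t$ in the probability simplex $\Delta_m$.
4. The environment reveals $l_t\in X_t$, and the agent incurs the expected loss $p_t^\top l_t$.

The cover and $p_t$ are functions of what has been announced and revealed so far. Superscripts denote components, and we write
$$r_t^i:=p_t^\top l_t-l_t^i,\qquad x_t:=\sum_{s<t}r_s .$$
The entries of $r_t$ lie in a subinterval of $[-2,2]$ of length two. The regret is $\max_i x_T^i$, and $R=R(T,m,K)$ denotes its minimax value. We write $R^{\rm box}$ if all sets must be products of intervals, and $R^{\rm ol}$ if all $T$ covers must be fixed before the first iteration. For losses in $[0,L]$, all regrets are multiplied by $L/2$.

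Throughout, $1\le K<m$, $\alpha:=K/m$, $\beta:=1-\alpha$, $z_\pm:=\max\{\pm z,0\}$, and $Z$ is a standard normal variable. The symbol $\asymp$ means equality up to universal constant factors. Since $a\Phi(a)/\varphi(a)$ increases from $0$ to $\infty$, equation (1) defines a continuous decreasing function with
$$a(\alpha)\sim\sqrt{2\log(1/\alpha)}\quad(\alpha\to0),\qquad a(\alpha)\sim\beta\sqrt{2/\pi}\quad(\alpha\to1). \tag{2}$$

### 2.2 Covers as linear inequalities

The following lemma describes what each player can enforce in one iteration.

**Lemma 2.1.**

(a) Given any $K$ nonnegative vectors $w_1,\dots,w_K\in\mathbb R^m$, the agent can ensure $w_j^\top r_t\le0$ for all $j$.

(b) For every strategy of the agent and every history, there is $v\in[-1,1]^m$ with at least $m-K$ entries in $\{-1,1\}$ such that the environment can produce either of $r_t=v$ and $r_t=-v$.

**Proof.** (a) We may assume $w_j\in\Delta_m$. Use the sets $\{l\in[-1,1]^m: w_j^\top l=\min_{j'}w_{j'}^\top l\}$, and play $w_j$ if the $j$th set is announced. Then $w_{j'}^\top r_t=p_t^\top l_t-w_{j'}^\top l_t\le0$ for all $j'$.

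(b) The agent has at most $K$ possible responses, one per set. Let $v$ be a vertex of the polytope of points in $[-1,1]^m$ that are orthogonal to all of them. A vertex has $m$ independent active constraints, so at least $m-K$ entries equal $\pm1$. The environment picks $l_t=\mp v$ and announces any set containing it. ∎

## 3. Decision-making with designed constraints

### 3.1 Protecting the leaders

Using the unit vector $e_i$ in Lemma 2.1(a) prevents the regret against option $i$ from growing. Alg. 1 spends $k$ sets in this way on the leading options. The remaining sets control the other $n:=m-k$ options collectively.

> **Algorithm 1** (parameter $1\le k\le K$). Set $y_0=0$. For $t=0,\dots,T-1$:
>
> 1. Let $P_t$ index $k$ largest entries of $y_t$, let $F_t$ be its complement, and let $q_t:=\min_{i\in P_t}y_t^i$.
> 2. Apply Lemma 2.1(a) to the vectors $e_i$, $i\in P_t$, and to $K-k$ nonnegative weight vectors supported on $F_t$.
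> 3. Set $y_{t+1}^i=y_t^i$ for $i\in P_t$, and $y_{t+1}^i=y_t^i+r_t^i$ for $i\in F_t$.

We define $P_T,F_T,q_T$ in the same way. For any choice of weights,
$$x_t\le y_t,\qquad 0\le q_t\le q_{t+1},\qquad \max_i y_{t+1}^i\le q_t+2. \tag{3}$$
The first relation holds because $r_t^i\le0$ on $P_t$, and the second because the entries in $P_t$ do not move. The third follows by induction, since an entry moves only when it is at most $q_t$. The regret is thus at most $q_T+2$.

For $K\ge2$, take $k=K-1$ and the single weight vector $(e^{\eta y_t^i})_{i\in F_t}$, where $\eta>0$. Hoeffding's lemma gives
$$\sum_{i\in F_t}e^{\eta y_{t+1}^i}\le e^{\eta^2/2}\sum_{i\in F_t}e^{\eta y_t^i}.$$
Each option in $P_t$ contributes at least one to $\phi_t:=\sum_i e^{\eta y_t^i}$, so $\phi_{t+1}-k\le e^{\eta^2/2}(\phi_t-k)$. Together with $ke^{\eta q_T}\le\phi_T$, this yields
$$R\le2+\frac1\eta\log\Big(1+\frac{m-K+1}{K-1}\,e^{\eta^2T/2}\Big). \tag{4}$$
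The logarithm is at most $\log(2/\alpha)+\eta^2T/2$. Optimizing $\eta$ gives
$$R\le2+\sqrt{2T\log(2/\alpha)}, \tag{5}$$
which also holds for $K=1$ by the multiplicative weights bound (Cesa-Bianchi and Lugosi, 2006, Thm. 2.2).

### 3.2 A matching lower bound

Fix a strategy that guarantees regret at most $B$. Then $x_t^i\le B$ at all times, because the environment can always continue with zero losses. Let the environment choose the sign in Lemma 2.1(b) by a fair coin, and write $\langle f\rangle_t:=\frac1m\sum_i\mathrm E f(x_t^i)$.

For a convex function $f$, put $\delta f(z):=\frac12\big(f(z+1)+f(z-1)\big)-f(z)$, and suppose that $\delta f\le M$ on $(-\infty,B]$. The conditional expected increase of $f(x_t^i)$ is $\delta f(x_t^i)$ if $|v^i|=1$. For the at most $K$ other options it is nonnegative, and hence at least $\delta f(x_t^i)-M$. Therefore
$$\langle f\rangle_{t+1}\ge\langle f+\delta f\rangle_t-\alpha M. \tag{6}$$
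For $f(z)=e^{\eta z}$ and $M=(\cosh\eta-1)e^{\eta B}$, this reads
$$\langle f\rangle_{t+1}-\alpha e^{\eta B}\ge\cosh(\eta)\big(\langle f\rangle_t-\alpha e^{\eta B}\big).$$
We unroll the recursion and use $\langle f\rangle_0=1$ and $\langle f\rangle_T\le e^{\eta B}$ to obtain
$$R\ge-\frac1\eta\log\big(\alpha+\beta\cosh(\eta)^{-T}\big). \tag{7}$$
These bounds determine the order of the regret.

**Proposition 3.1.** For all $T\ge1$ and $1\le K<m$,
$$R\asymp\min\big\{T,\;1+a(K/m)\sqrt T\big\}.$$

**Proof.** By (2) and continuity, $a\asymp\sqrt{\log(1/\alpha)}$ for $\alpha\le1/2$, and $a\asymp\beta$ for $\alpha\ge1/e$.

We always have $R\le2T$. For $\alpha\le1/2$, the upper bound then follows from (5). For $\alpha>1/2$, we have $K\ge2$ and the fraction inside the logarithm in (4) is at most $8\beta$. Choosing $\eta=T^{-1/2}$ gives $R\le2+8\sqrt e\,\beta\sqrt T$.

For the lower bound, Lemma 2.1(b) gives $R\ge1$. We use $\cosh\eta\ge e^{\eta^2/3}$ for $\eta\le1$. If $\alpha\ge1/e$, then (7) with $\eta=T^{-1/2}$ gives $R\ge(1-e^{-1/3})\beta\sqrt T$. Otherwise let $s:=\min\{T,\log(1/\alpha)\}\ge1$ and $\eta:=\sqrt{s/T}$. The argument of the logarithm in (7) is at most
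$$1-(1-e^{-s})(1-e^{-s/3})\le e^{-cs}$$
for a universal $c>0$. Hence $R\ge c\sqrt{sT}$. ∎

In particular, $R\asymp1+\sqrt T/m$ for $K=m-1$.

### 3.3 The leading constant

A heuristic picture explains (1). Under Alg. 1, a fraction $\alpha$ of the options sits at the front $q_t\approx a\sqrt t$. The others diffuse behind the front and push it forward when they reach it, as heat moves a melting front in the Stefan problem. Their self-similar distribution is a Gaussian truncated at the front, with mean $-\sqrt t\,\varphi(a)/\Phi(a)$. Requiring the overall mean to remain zero gives (1).

Lemma 2.1(b) lets the environment sustain this diffusion against any cover. Conversely, the agent can prevent the environment from exploiting correlations between options by spending a vanishing fraction of its sets. App. A makes both statements precise and proves the following result.

**Proposition 3.2.** Consider any sequence of triples $(T,m,K)$ along which $m-K\to\infty$, $a\sqrt T\to\infty$, and $a/\sqrt T\to0$, where $a=a(K/m)$. Then
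$$R=(1+o(1))\,a\sqrt T .$$

Some values of the constant are listed below.

| $K/m$ | $3/4$ | $1/2$ | $1/4$ | $1/8$ | $1/16$ |
|---|---|---|---|---|---|
| $a$ | 0.22 | 0.51 | 0.94 | 1.31 | 1.64 |

The conditions on $T$ reflect the bounds $1\le R\le2T$. The condition on $m-K$ cannot be dropped: for $m=2$ and $K=1$, random losses $\pm(1,-1)$ force a regret of about $\sqrt{2T/\pi}\approx0.80\sqrt T$.

## 4. Intervals

The sets in Lemma 2.1(a) compare different options with each other. We now require boxes, the case treated in most detail by Muehlebach (2023). Exact protection is replaced by a resolution that increases with the weight of an option.

Let $k:=K-1\ge1$ and $\eta>0$. For $s<0$ and $x\in\mathbb R^m$, define
$$f(s):=-\frac{\log(1-e^{\eta s})}{k\eta},\qquad \Psi(x):=\min_{\mu>\max_i x^i}\Big\{\mu+\sum_i f(x^i-\mu)\Big\}.$$
At iteration $t$, let $\mu$ be the minimizer for $x_t$, and put $s^i:=x_t^i-\mu$. The weights
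$$w^i:=f'(s^i)=\frac1{k(e^{-\eta s^i}-1)}$$
sum to one. This is an implicit normalization as in Audibert and Bubeck (2010).

We divide $[-1,1]$ for option $i$ into $\lfloor kw^i\rfloor+1$ intervals of equal length $d^i$. Given $l$, round each $l^i$ up to the right endpoint of an interval containing it. Let $\theta$ be the smallest rounded value and $j$ an option attaining it, with $j=1$ if $\theta=1$. Then $l$ belongs to the box
$$X(j,\theta):=\{l\in[-1,1]^m:\ l^j\le\theta,\ \ l^i\ge\theta-d^i\text{ for all }i\}.$$
At most $1+\sum_i\lfloor kw^i\rfloor\le K$ pairs $(j,\theta)$ occur, so these boxes form a cover. When $X(j,\theta)$ is announced, the agent plays
$$p_t=\pi+\Big(1-\sum_i\pi^i\Big)e_j,\qquad \pi^i:=\frac{f(s^i)-f(s^i-2)}2\in[0,w^i]. \tag{8}$$
The analysis in App. B gives the following guarantee.

**Proposition 4.1.** For $K\ge2$,
$$R^{\rm box}\le14\sqrt{T\Big(1+\log\Big(1+\frac m{K-1}\Big)\Big)}.$$
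Moreover, $R^{\rm box}\asymp R$ for all $T\ge1$ and $1\le K\le m/2$.

## 5. Open-loop designs

The covers above depend on past losses. If the covers are fixed in advance, the environment can prepare pairs of opposite loss vectors that the announcements do not distinguish.

**Lemma 5.1.** Consider a cover and at most $d$ vectors in $\mathbb R^m$, where $s:=m-K-d\ge1$. There is $v\in[-1,1]^m$, orthogonal to these vectors and with at least $s$ entries in $\{-1,1\}$, such that $v$ and $-v$ lie in a common member of the cover.

**Proof.** For $v$ on the boundary of the cube, let $b(v)$ be the $s$th largest of the numbers $|v^i|$, and put $\tau(v)^i:=\operatorname{sign}(v^i)(|v^i|-b(v))_+$. The map $\tau$ is odd and continuous, and $\tau(v)$ has at most $s-1$ nonzero entries. Let $W$ be an $(s-1)\times m$ Vandermonde matrix with distinct nodes, so that any $s-1$ columns are independent.

Consider the entries of $W\tau(v)$, the inner products of $v$ with the given vectors, and the differences $\operatorname{dist}(v,X)-\operatorname{dist}(-v,X)$ for $X$ in the cover. These are at most $m-1$ odd continuous functions on an $(m-1)$-sphere. By the Borsuk–Ulam theorem they have a common zero $v$. There $\tau(v)=0$, which means $b(v)=1$. Any member containing $v$ also contains $-v$, since it is closed. ∎

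These vectors allow the environment to imitate independent losses of variance $1-\alpha$. App. C shows that the resulting lower bound is attained.

**Proposition 5.1.** Let $K=K(m)$ satisfy $K/m\to\alpha_0\in[0,1)$. Then
$$\lim_{m\to\infty}\liminf_{T\to\infty}\frac{R^{\rm ol}}{\sqrt{2T\log m}}=\lim_{m\to\infty}\limsup_{T\to\infty}\frac{R^{\rm ol}}{\sqrt{2T\log m}}=\sqrt{1-\alpha_0}.$$

An open-loop design with $K=m/\log m$ sets therefore gives no first-order improvement over multiplicative weights. With feedback, the same number of sets reduces the regret to $(1+o(1))\sqrt{2T\log\log m}$.

## 6. Conclusion

We treated the constraint sets in adaptive decision-making as design variables and determined what $K$ sets per iteration are worth. With feedback, the optimal regret is governed by $K/m$ and is attained by protecting the leading options. Without feedback, the factor $\sqrt{\log m}$ persists. The exact constant for bounded $m-K$ remains open, as do the exact constant for boxes and their optimal order when $K$ is close to or larger than $m$.

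## Appendix A. Proof of Prop. 3.2

The assumptions imply $m,T\to\infty$. By passing to subsequences, we may assume $\alpha\to\alpha_0\in[0,1]$. Primes denote derivatives in the space variable.

### A.1 The similarity solution

Let $A:=\beta/\Phi(a)\le2\beta$, so that $A\varphi(a)=\alpha a$ by (1). Define
$$g(z):=z^2-Az_-^2,\qquad G(t,z):=\mathrm E\,g(z+\sqrt tZ)-\alpha t .$$
For $t>0$,
$$\partial_tG=\tfrac12G''-\alpha=\beta-A\Phi(-z/\sqrt t). \tag{9}$$
On the curve $z=-a\sqrt t$ we thus have $\partial_tG=0$, and also
$$\tfrac12G'=\sqrt t\,\big(-a+A(a\Phi(a)+\varphi(a))\big)=0 .$$
The scaling identity $2G=2t\,\partial_tG+zG'$ shows that $G$ vanishes there too. By (9), $G''\le2$ everywhere and $G''\ge2\alpha$ to the right of the curve. Hence, for $t\ge0$,
$$G(t,z)\le(z+a\sqrt t)^2\ \text{ for all }z,\qquad G(t,z)\ge\alpha(z+a\sqrt t)^2\ \text{ for }z\ge-a\sqrt t. \tag{10}$$
Let $u:=G$ for $z\ge-a\sqrt t$, and $u:=0$ otherwise. Then $u\ge0$, $u(0,z)=z_+^2$, and $u$ is continuously differentiable for $t>0$. Off the curve,
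$$0\le u''\le2,\qquad \partial_tu=\big(\beta-A\Phi(-z/\sqrt t)\big)_+\ge\tfrac12u''-\alpha. \tag{11}$$

### A.2 Lower bound

In the setting of Sec. 3.2, let $D_t(z):=\langle(\cdot+z)_+^2\rangle_t\ge0$. Then $D_0(z)=z_+^2$ and $D_T(-B)=0$. Inequality (6) with $M=1$ gives
$$D_{t+1}(z)\ge\tfrac12\big(D_t(z+1)+D_t(z-1)\big)-\alpha. \tag{12}$$
Let $S_t$ be a simple symmetric random walk.

*Case $\alpha_0=0$.* Iterating (12) yields $\mathrm E(S_T-B)_+^2\le\alpha T$, and so $\Pr(S_T\ge B+\sqrt T)\le\alpha$. By (2) and the assumptions, $\lambda:=\log(1/\alpha)$ satisfies $\lambda\to\infty$ and $\lambda/T\to0$. The moderate deviation principle (Dembo and Zeitouni, 1998, Thm. 3.7.1) then gives
$$\Pr\big(S_T\ge\theta\sqrt{2T\lambda}\big)=e^{-(\theta^2+o(1))\lambda}$$
for fixed $\theta>0$. For $\theta<1$ this eventually exceeds $\alpha$. Thus $B\ge\theta\sqrt{2T\lambda}-\sqrt T$, and letting $\theta\uparrow1$ proves the bound.

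*Case $\alpha_0>0$.* The function $\hat G_t(z):=\mathrm E\,g(z+S_t)-\alpha t$ satisfies (12) with equality. We first show that
$$|\hat G_t(z)-G(t,z)|\le\gamma:=2\beta(2+\log T),\qquad t\le T. \tag{13}$$
Only the term $Az_-^2$ of $g$ contributes. Replace the steps of the walk by Gaussian steps one at a time. The first replacement changes the expectation of $(\cdot)_-^2$ by at most one, since either kind of step increases it by an amount in $[0,1]$. After $j\ge1$ replacements, the test function $\mathrm E(\cdot+\sqrt jZ)_-^2$ has fourth derivative bounded by $1/(2j)$. The two kinds of steps share three moments, so the next replacement costs at most $(1+3)/(48j)$. Summing proves (13).

We next claim that, for $t\le T$,
$$D_t(z)\ge\hat G_t(z)-\gamma-(1+a)^2\qquad\text{whenever }z\ge-a\sqrt{t+1}-1 .$$
If $z\le-a\sqrt t$, then $|z+a\sqrt t|\le1+a$, and the right-hand side is nonpositive by (10) and (13). If $z>-a\sqrt t$ and $t=0$, then $D_0(z)=\hat G_0(z)$. If $z>-a\sqrt t$ and $t\ge1$, the claim at time $t-1$ applies to $z\pm1$, and (12) completes the induction.

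If $B\le a\sqrt T$, we evaluate the claim at $t=T$ and $z=-B$, and use (10) and (13). In all cases we obtain
$$R\ge a\sqrt T-\sqrt{\big((1+a)^2+2\gamma\big)/\alpha}.$$
Since $\alpha_0>0$, the number $a$ is bounded, and $\gamma=O(\beta\sqrt T)=O(a\sqrt T)$. The last term is therefore $o(a\sqrt T)$.

### A.3 Two sets per potential

For $\alpha_0=0$ the upper bound is (5). The other cases require potentials that are not exponential.

**Lemma A.1.** Let $f$ be nondecreasing and convex, with a $\kappa$-Lipschitz second derivative. Suppose that Alg. 1 includes the weight vectors $(f'(y_t^i+1))_{i\in F_t}$ and $(f'(y_t^i-1))_{i\in F_t}$. Then
$$\sum_{i\in F_t}f(y_{t+1}^i)\le\sum_{i\in F_t}\big(f+\tfrac12f''\big)(y_t^i)+3n\kappa .$$

**Proof.** All sums run over $F_t$. Put $\Gamma:=\sum f'(y_t^i)r_t^i$ and $Q:=\sum f''(y_t^i)$, and write $\sum f''(y_t^i)r_t^i=\nu Q$ with $|\nu|\le2$. We have $|f'(y\pm1)-f'(y)\mp f''(y)|\le\kappa/2$. The two enforced inequalities therefore give $\Gamma+|\nu|Q\le n\kappa$.

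The entries of $r_t$ lie in an interval of length two, so their variance under any distribution is at most one. Hence
$$\sum f''(y_t^i)(r_t^i)^2\le(1+\nu^2)Q\le(1+2|\nu|)Q .$$
By Taylor's theorem, the total increase is at most $\Gamma+|\nu|Q+Q/2+\frac43n\kappa\le Q/2+3n\kappa$. ∎

For the same functions, Taylor's theorem and $\mathrm E|Z|^3\le2$ give
$$\big(f+\tfrac12f''\big)(z)\le\mathrm E f(z+Z)+\kappa/3. \tag{14}$$

### A.4 Upper bound for $\alpha_0=1$

Let $c_s(z):=2\,\mathrm E(z+\sqrt sZ)_+$. This function is nonnegative, increasing, and convex. It satisfies $c_s'\ge1$ on $[0,\infty)$ and $|c_s'''|\le1/(2s)$.

Run Alg. 1 with $k=K-2$ and the two weights for $f=c_{T-t}(\cdot-q_t)$. Define
$$V_t:=\sum_{i\in P_t}y_t^i+\sum_{i\in F_t}c_{T-t+1}(y_t^i-q_t).$$
Lemma A.1 and (14) give
$$\sum_{i\in P_t}y_{t+1}^i+\sum_{i\in F_t}c_{T-t}(y_{t+1}^i-q_t)\le V_t+\frac{2n}{T-t}.$$
Pair each $i\in P_{t+1}\setminus P_t$ with a distinct $j\in P_t\setminus P_{t+1}$. Then $y_{t+1}^i\ge y_{t+1}^j\ge q_t$. Since $c_{T-t}'\ge1$ on $[0,\infty)$, exchanging $i$ and $j$ between the two sums does not increase the left-hand side. Neither does raising $q_t$ to $q_{t+1}$. Thus $V_{t+1}\le V_t+2n/(T-t)$.

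Since $kq_T\le V_T$ and $V_0=n\sqrt{2(T+1)/\pi}$, we conclude that
$$R\le2+\frac{m-K+2}{K-2}\Big(\sqrt{2(T+1)/\pi}+2+2\log T\Big).$$
This is $(1+o(1))a\sqrt T$ by (2), because $m-K\to\infty$ and $a\sqrt T\to\infty$.

### A.5 Upper bound for $0<\alpha_0<1$

We compare Alg. 1 with a smoothed supersolution, a standard device for monotone difference schemes (Krylov, 2000). Fix $\bar\alpha\in(0,\alpha_0)$, and let $\bar a$ and $u$ be the objects of Sec. A.1 for $\bar\alpha$. Choose $\epsilon\in(0,1/2]$ so small that
$$\bar\alpha+8\epsilon<\alpha_0,\qquad \bar a+4\epsilon/\sqrt{\bar\alpha}\le1/\epsilon,\qquad \Phi(\epsilon-1/\epsilon)\le\epsilon .$$
Put $\sigma:=\epsilon\sqrt T$, $h:=\epsilon\sigma$, $N:=\lceil\epsilon^{-3}\rceil$, and $k:=K-4N-2$. For large $m$ and $T$ we have $h\ge1$, $\sigma\ge1/\epsilon\ge2$, and $k/m\ge\bar\alpha+8\epsilon$. Define
$$U(t,z):=\frac1\sigma\int_0^\sigma u(t,z-s)\,\mathrm ds,\qquad \psi:=U(0,\cdot),\qquad H_t(z):=\frac1m\sum_i\psi(y_t^i+z).$$
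The function $\psi$ is nondecreasing and convex, with $(z-\sigma)_+^2\le\psi(z)\le z_+^2$. Moreover $\psi''\le2$, with equality on $[\sigma,\infty)$. By (11), $U''$ and $H_t''$ are $\kappa$-Lipschitz for $\kappa:=2/\sigma\le2\epsilon$, and $\partial_tU\ge\frac12U''-\bar\alpha$. Differentiating $s\mapsto\mathrm E\,U(t+s,z+\sqrt{1-s}\,Z)$ therefore gives
$$U(t+1,z)\ge\mathrm E\,U(t,z+Z)-\bar\alpha. \tag{15}$$

Run Alg. 1 with the two weights of Lemma A.1 for each function $\psi(\cdot+jh)$, $|j|\le N$.

**Claim.** $H_t(jh)\le U(t,jh)+4\sigma^2$ for all $t\le T$ and all integers $j\le N$.

The claim at time $t$ bounds $q_t$. Indeed, let $z$ be the largest multiple of $h$ with $z\le-\bar a\sqrt T$. Then $U(t,z)=0$, and the options in $P_t$ give $\bar\alpha(q_t+z-\sigma)_+^2\le H_t(z)\le4\sigma^2$. It follows that
$$q_t\le\big(\bar a+4\epsilon/\sqrt{\bar\alpha}\big)\sqrt T\le Nh. \tag{16}$$

We prove the claim by induction, starting from $H_0=\psi$. Assume it at time $t<T$, and let $z=jh$ with $j\le N$. If $q_t+z<\sigma$, then (3) gives $H_{t+1}(z)\le(\sigma+2)^2\le4\sigma^2$, as required.

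Otherwise (16) implies $j\ge-N$, so Lemma A.1 applies to $\psi(\cdot+z)$. Also $\psi''(y_t^i+z)=2$ for every $i\in P_t$. Hence
$$H_{t+1}(z)\le\big(H_t+\tfrac12H_t''\big)(z)-\frac km+6\epsilon\le\big(H_t+\tfrac12H_t''\big)(z)-\bar\alpha-2\epsilon. \tag{17}$$

Suppose first that $j<N$. Since $h\ge1$, the expression
$$(\mathcal Sf)(z):=(1-h^{-2})f(z)+\frac{f(z+h)+f(z-h)}{2h^2}$$
is an average of three values of $f$. It differs from $(f+\frac12f'')(z)$ by at most $\kappa h/6=\epsilon/3$ when $f''$ is $\kappa$-Lipschitz. Using (17), the induction hypothesis, (14), and (15), we obtain
$$\begin{aligned}H_{t+1}(z)&\le\mathcal SU(t,z)+4\sigma^2-\bar\alpha-\tfrac53\epsilon\\&\le\mathrm E\,U(t,z+Z)+4\sigma^2-\bar\alpha\le U(t+1,z)+4\sigma^2 .\end{aligned}$$

Suppose now that $j=N$. Then (17) and $H_t''\le2$ give $H_{t+1}(z)-H_t(z)\le1-\bar\alpha-2\epsilon$. Since $z\ge\sqrt T/\epsilon$, equation (11) shows that, at all times up to $T$,
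$$\partial_tU(\cdot,z)\ge1-\bar\alpha-2\Phi(\epsilon-1/\epsilon)\ge1-\bar\alpha-2\epsilon .$$
This completes the induction.

Finally, $R\le q_T+2$ and (16) give $\limsup R/\sqrt T\le\bar a+4\epsilon/\sqrt{\bar\alpha}$. Letting $\epsilon\to0$ and then $\bar\alpha\uparrow\alpha_0$ finishes the proof. ∎

## Appendix B. Proof of Prop. 4.1

Assume $\eta\le1/10$. We first bound the curvature of $f$ for a fixed option, omitting the index $i$. Put $\omega:=kw$, so that $e^{\eta s}=\omega/(1+\omega)$. Since $d\le2$ and $\omega d\le2$, we have $e^{\eta d}\le5/4$ and $\omega(e^{\eta d}-1)\le\frac54\eta\omega d\le1/4$. Thus
$$1-e^{\eta(s+d)}=\frac{1-\omega(e^{\eta d}-1)}{1+\omega}\ge\frac3{4(1+\omega)}.$$
In particular $s+d<0$, and
$$f''(s+d)=\frac{\eta e^{\eta(s+d)}}{k(1-e^{\eta(s+d)})^2}\le3\eta w(1+\omega)\le\frac{12\eta w}d. \tag{18}$$

Let $\xi^i:=\theta-l_t^i\in[-2,d^i]$. Since $l_t^j\le\theta$, the choice (8) gives $p_t^\top l_t-\theta\le-\pi^\top\xi$. Inserting $\mu+p_t^\top l_t-\theta$ into the definition of $\Psi(x_{t+1})$ yields
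$$\Psi(x_{t+1})-\Psi(x_t)\le\sum_i\big(f(s^i+\xi^i)-f(s^i)-\pi^i\xi^i\big).$$
A summand with $\xi^i\le0$ is nonpositive, because $\pi^i$ is the slope of the chord over $[s^i-2,s^i]$. Since $f''$ is increasing, (18) bounds any other summand by
$$d^i\big(f'(s^i+d^i)-f'(s^i-2)\big)\le4d^if''(s^i+d^i)\le48\eta w^i .$$
Hence $\max_i x_T^i\le\Psi(x_T)\le\Psi(0)+48\eta T$.

Choosing $e^{\eta\mu}=1+m/k$ shows that $\Psi(0)\le\Lambda/\eta$, where $\Lambda:=1+\log(1+m/k)$. With $\eta=\sqrt{\Lambda/T}/7$, the regret is at most $14\sqrt{\Lambda T}$. If this $\eta$ exceeds $1/10$, the bound follows from the trivial bound $2T$.

The second statement follows from $R\le R^{\rm box}\le2T$ and Prop. 3.1, with multiplicative weights covering $K=1$. ∎

## Appendix C. Proof of Prop. 5.1

*Upper bound.* Divide the options into $N:=\lceil\log m\rceil$ nonempty groups of size at most $\lceil m/N\rceil$. Let $b:=\lfloor K/\lceil m/N\rceil\rfloor$, so that $b/N\to\alpha_0$. At iteration $t$, watch the groups $t+1,\dots,t+b$ modulo $N$, and use the cover that names a best option among all watched options. If $b=0$, use the trivial cover. These covers are fixed in advance.

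Each group makes a proposal. A watched group proposes the named option. An unwatched group proposes the distribution of multiplicative weights over its members, run only on its unwatched iterations. There are at most $T':=(1-b/N)T+N$ of these, so the proposals of a group have regret at most $\sqrt{2T'\log m}$ against its members. Combining the $N$ proposals by multiplicative weights adds $\sqrt{2T\log N}$. Since $\log N=o(\log m)$, the upper bound follows.

*Lower bound.* Let $d:=\lceil m/\log m\rceil$ and divide time into blocks of length $d$. For large $m$, Lemma 5.1 provides for each cover a vector $v_t$ that is orthogonal to its predecessors in the same block. The environment announces a set containing $\pm v_t$ and plays $l_t=-\xi_tv_t$, where the $\xi_t$ are independent fair signs. Since $p_t$ is independent of $\xi_t$, the expected regret is $\mathrm E\max_i\sum_t\xi_tv_t^i$.

The matrix $\Sigma_T:=T^{-1}\sum_tv_tv_t^\top$ has diagonal entries at most one and trace at least $m-K-d$. By orthogonality, its operator norm is at most $\lceil T/d\rceil m/T$. Every sequence of designs with $T\to\infty$ has a subsequence along which $\Sigma_T$ converges to some $\Sigma$, and then $\|\Sigma\|\le\log m$. By the Lindeberg central limit theorem and bounded second moments, the expected regret divided by $\sqrt T$ tends to $\mathrm E\max_iY^i$, where $Y\sim\mathcal N(0,\Sigma)$.

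Let $\beta_0:=1-\alpha_0$ and fix $\epsilon\in(0,\beta_0/3)$. For large $m$, the trace of $\Sigma$ is at least $(\beta_0-\epsilon)m$, so at least $\epsilon m$ indices satisfy $\Sigma^{ii}\ge\beta_0-2\epsilon$. Moreover, $\sum_j(\Sigma^{ij})^2\le\|\Sigma\|\,\Sigma^{ii}\le\log m$, so each row has at most $\epsilon^{-2}\log m$ entries above $\epsilon$. A greedy selection therefore gives
$$m'\ge\frac{\epsilon m}{1+\epsilon^{-2}\log m}$$
indices, any two of which satisfy $\mathrm E(Y^i-Y^j)^2\ge2(\beta_0-3\epsilon)$.

The Sudakov–Fernique inequality states that, for centered Gaussian vectors, larger increment variances give a larger expected maximum (Vershynin, 2018, Thm. 7.2.11). Comparison with $m'$ independent Gaussians of variance $\beta_0-3\epsilon$ yields
$$\mathrm E\max_iY^i\ge(1-o(1))\sqrt{2(\beta_0-3\epsilon)\log m},$$
uniformly over the designs. Letting $m\to\infty$ and then $\epsilon\to0$ proves the result. ∎
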